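# Online Decision-Making with High-Dimensional Covariates Is Equivalent to Offline Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit policy chooses who receives each treatment, so the data it collects are not i.i.d. Analyses of high-dimensional bandits, starting with the LASSO Bandit, handle this one estimator and one policy at a time. We show that for a broad class of covariate distributions the difficulty can be removed for all estimators and all policies at once. We give two polynomial-time maps. One turns the data of any policy into i.i.d. regression data, sample for sample. The other turns i.i.d. data into a run of any policy. With $K$ arms, $T$ rounds and $m$ extra randomized samples per arm, both are accurate to $O(T\log K/m)$ in relative entropy over the *entire* data set. This bound needs no sparsity and no prior, does not depend on the dimension, and has the optimal order in $T/m$. Offline guarantees and offline impossibility results, statistical or computational, therefore hold online with the same constants. For Gaussian covariates, we obtain the leading term of the optimal regret from the offline learning curve, both for unrestricted and for polynomial-time policies. In a sparse two-armed example, sampling two statistically identical arms evenly costs about 31% more regret than necessary.

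*Key words:* contextual bandits, adaptively collected data, high-dimensional statistics, comparison of experiments, optimal transport

## 1. Introduction

A clinic assigns one of $K$ treatments to each arriving patient. The patient has covariates $X_t\in\mathbb R^d$, and treatment $i$ yields $X_t^\top\beta_i$ plus noise. When $d$ is large, learning the $\beta_i$ requires high-dimensional regression. For i.i.d. samples, that theory is very precise: it gives exact risks, sharp sample-size thresholds, and conjectured limits for efficient algorithms. The clinic's samples are not i.i.d., because each assignment depends on the patient's covariates and on all earlier outcomes.

Bastani and Bayati (2020) identified this as the main obstacle. They proved an oracle inequality for the LASSO on data of which an unknown fraction $p$ is i.i.d., with an error bound inflated by $1/p$. They then designed a policy that produces such a fraction. This leaves a more basic question. *What is a sample collected by a bandit worth, compared with a sample from a randomized trial?* It could be worth less, because a treatment may never be tried on part of the population. It could be worth more, because a policy may seek out patients who are informative, or who make a hard computation easy.

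We prove that in high dimension it is worth the same.

1. **Equivalence (Theorem 1).** Bandit data and i.i.d. data can be converted into each other in polynomial time, keeping the number of samples of each arm. The conversion uses $m$ randomized samples per arm, and its total error is $O(T\log K/m)$ nats. Taking $m=\varepsilon T$ transfers every statement that holds with probability tending to one. For statements that fail with probability $e^{-cT}$, any $m\to\infty$ is enough.

2. **No randomization is needed (Theorem 2).** The log of any policy, even a deterministic one, can be repaired on its own. After dropping $O(\varepsilon T)$ samples per arm, we obtain exactly i.i.d. data whose response vector is perturbed by a vector of norm $O_\varepsilon(1)$. The noise vector itself has norm of order $\sqrt T$.

3. **Optimal regret, with or without computational limits (Theorem 4).** The offline learning curve determines the optimal regret up to $o(T)$. The same formula holds when estimators and policies must both run in polynomial time. It is attained by greedy play with offsets that do not depend on the covariates.

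The mechanism has two parts. First, the choice of an arm carries at most $\log K$ nats about $X_t$. By concentration of measure, its effect can be undone by moving $X_t$ through a vector $U_t$ of length $O(\sqrt{\log K})$, although $X_t$ has length about $\sqrt d$. Second, the reward must then be moved by $U_t^\top\beta_i$. This is one linear functional of bounded norm, so $m$ samples estimate it with variance $O(1/m)$, even when they are far too few to estimate $\beta_i$.

### 1.1. Related Literature

The linear model with shared covariates was studied by Goldenshluger and Zeevi (2013), and in high dimension by Bastani and Bayati (2020). Later work weakened the assumptions and sharpened the rates (Li et al. 2021, Lee et al. 2025, Liu and Song 2025). Kim and Paik (2019) correct for selection by doubly robust imputation, which requires randomized assignments. Simchi-Levi and Xu (2022) reduce contextual bandits to offline regression at the level of rates. None of these results gives an equivalence or leading constants. Deshpande et al. (2023) and Lin et al. (2023) study how adaptivity affects inference on single coordinates. Such effects persist in our setting (Proposition 1(b)).

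The closest exact result is due to Singhvi et al. (2026). For an isotropic Gaussian prior, fresh candidate actions and $T$ proportional to $d$, they show that all policies learn at the same speed and compute the Bayes regret up to $O(\sqrt d)$. Their remainder is smaller than ours. Our equivalence holds for each fixed parameter, hence for every prior, and at every ratio of $T$ to $d$. It also preserves running time. Cui et al. (2026) use optimal control to design selection schedules in high-dimensional active learning.

Two simulation arguments precede ours. Raghavan et al. (2023) simulate the rewards of any linear bandit algorithm from batches of diverse samples, with an overhead that grows with the dimension. Haghtalab et al. (2021) embed adaptively chosen smooth samples in a larger i.i.d. sample, with an overhead proportional to the density ratio. Our overhead is a factor $1+\varepsilon$, in both directions.

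The comparison of experiments and contiguity are due to Le Cam (1986). For polynomial-time reductions between statistical problems, see Brennan et al. (2018). We use the transport inequalities of Talagrand (1996) and Marton (1996). Their algorithmic form comes from Etesami et al. (2020) and Beigi et al. (2025). Lemma 1 is a version of the latter's coordinatewise matching, with a self-contained proof.

*Structure of the Paper:* The model is in §2 and the two maps are in §3. We state the equivalence in §4, derive the optimal regret in §5, and solve an example in §6. Open problems are in §7, and proofs are in the Appendix.

## 2. Problem Formulation

There are $K\ge2$ arms with unknown parameters $B=(\beta_1,\dots,\beta_K)\in\mathbb R^{d\times K}$. At time $t\in[T]$, covariates $X_t$ are drawn independently from a known law $\mathcal P_X$. The policy picks an arm $A_t$ and observes
$$Y_t=X_t^\top\beta_{A_t}+\sigma\epsilon_t,\qquad \epsilon_t\sim\mathcal N(0,1)\text{ independent},\quad\sigma>0 .$$

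The history $H_t$ consists of the policy's random seed and the first $t$ rounds. A policy maps $H_{t-1}$ to a *rule* $\pi_t(\cdot\mid x)$, a distribution on $[K]$ for each $x$, and draws $A_t\sim\pi_t(\cdot\mid X_t)$. We assume the rules are logged. A *call* to a rule is one draw from $\pi_t(\cdot\mid x)$ at an $x$ of our choice, and it yields no reward. We write $p_{t,i}=\Pr[A_t=i\mid H_{t-1}]$, and $N_t\in\mathbb N^K$ for the vector of pull counts after $t$ rounds.

The offline experiment consists of $K$ independent *streams*. Stream $i$ is an i.i.d. sequence of pairs $(X,X^\top\beta_i+\sigma\epsilon)$ with $X\sim\mathcal P_X$. A *calibration sample* consists of $m$ further such pairs per arm, independent of everything else given $B$. It can be collected by forced sampling after the run.

Norms are Euclidean, and inequalities between vectors are coordinatewise. Running time is counted in real arithmetic with access to Gaussian and uniform random numbers.

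## 3. Algorithm

We represent the covariates as $X=F(Z)$, where $Z\sim\mathcal N(0,I_k)$, $k\le d$, and $F$ is one-to-one. Statements about running time assume that $F$ and its inverse can be evaluated in polynomial time.

### 3.1. Rank Coupling

Fix a rule, and let $A$ be the arm it selects at $F(Z)$. We want a vector $Z'$ that is close to $Z$ and independent of $A$. Let $\nu_j$ be the conditional law of $Z_j$ given $(A,Z_1,\dots,Z_{j-1})$, and let $M=(40k)^3$.

Given $A$, generate the pairs $(Z_j,Z'_j)$ for $j=1,\dots,k$ as follows. Draw $M$ points from $\nu_j$, draw $M$ points from $\mathcal N(0,1)$, and draw a uniform rank in $[M]$. Let $Z_j$ and $Z_j'$ be the points of that rank in the two samples.

**Lemma 1.** *In this coupling, $(Z,A)$ has its original law, $Z'\sim\mathcal N(0,I_k)$ is independent of $A$, and*
$$\mathbb E\|Z'-Z\|^2\le4\log K .$$
*One can sample exactly from the law of $Z'$ given $(Z,A)$, and from the law of $Z$ given $(Z',A)$, with at most $KkM$ calls to the rule in expectation.*

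Setting $X=F(Z)$ and $X'=F(Z')$ gives a coupling of the covariates.

### 3.2. Description of Algorithm

Both maps first compute $\tilde\beta_i=\frac1m\sum XY$, where the sum is over the calibration pairs of arm $i$. This estimate is unregularized, and it is poor in norm when $m\ll d$.

> **Algorithm 1: REPAIR** (input: a bandit run and a calibration sample)
>
> For each $t\in[T]$:
> 1. Draw $X'_t$ given $(X_t,A_t)$ from the rank coupling of $\pi_t$.
> 2. Set $Y'_t=Y_t+(X'_t-X_t)^\top\tilde\beta_{A_t}$.
> 3. Append $(X'_t,Y'_t)$ to the output for arm $A_t$.

> **Algorithm 2: SIMULATE** (input: a policy, the streams and a calibration sample)
>
> Draw the policy's seed. For $t=1,\dots,T$:
> 1. Draw $A_t$ by calling $\pi_t$ at a fresh draw from $\mathcal P_X$.
> 2. Read the next pair $(X'_t,Y'_t)$ from stream $A_t$.
> 3. Draw $X_t$ given $(X'_t,A_t)$ from the rank coupling of $\pi_t$.
> 4. Set $Y_t=Y'_t-(X'_t-X_t)^\top\tilde\beta_{A_t}$, and add $(X_t,A_t,Y_t)$ to the history.

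Neither map uses $\sigma$, a sparsity level, or any other knowledge of $B$.

## 4. Analysis

### 4.1. Assumptions

**Assumption 1** (parameter set). $\mathbb E[XX^\top]=I_d$, and $\|\beta_i\|\le b$ for all $i$.

The first condition is a choice of coordinates. The second bounds the second moment of each mean reward.

**Assumption 2** (concentration). $F$ is $L$-Lipschitz.

This holds for every nondegenerate centered Gaussian law, with $L=1$ after whitening. It holds for the uniform law on a centered cube, with $L=\sqrt{6/\pi}$, and for strongly log-concave laws (Caffarelli 2000). It asks more of $\mathcal P_X$ than Bastani and Bayati do. In exchange, we need no sparsity, no arm optimality and no compatibility condition on the decision regions.

The last assumption is used only in Theorem 2. It is a margin condition in every direction, and it holds with $C_0=2$ for centered isotropic log-concave laws.

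**Assumption 3** (small balls). $\Pr[|v^\top X|\le r]\le C_0r$ for all unit vectors $v$ and all $r>0$.

Throughout, $V:=\sigma^2+(1+4L^2)b^2$.

### 4.2. Main Result

The *record* consists of the calibration sample, the seed, and $(X_t,A_t,Y_t,X'_t,Y'_t)_{t\le T}$. Let $\mathsf P$ be its law when REPAIR is applied to a real run, and $\mathsf Q$ its law under SIMULATE. Under $\mathsf P$, the unprimed data are exactly a bandit run. Under $\mathsf Q$, the primed data are exactly initial segments of the i.i.d. streams. One comparison of $\mathsf P$ with $\mathsf Q$ therefore controls both maps.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold for every policy and every $B$.*

*(a) For all $d$, $T$ and $m$,*
$$\mathrm{KL}(\mathsf P\,\|\,\mathsf Q)\le\Delta:=\frac{2L^2V}{\sigma^2}\cdot\frac{T\log K}{m}.$$

*(b) Fix $K,L,b,\sigma$ and $\varepsilon>0$. Along any sequence of problems with $T\to\infty$ and $m\ge\varepsilon T$, the two laws are mutually contiguous: $\mathsf P(E_T)\to0$ if and only if $\mathsf Q(E_T)\to0$.*

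*(c) Each map makes $O(Kk^4T)$ calls in expectation, and its other work takes expected polynomial time.*

In the next statement, success may be any criterion involving $B$ and the estimator's output. Probabilities may be taken at a fixed $B$ or averaged over a prior.

**Corollary 1.** *Fix $n\in\mathbb N^K$ and $\alpha\in(0,1)$, and let $\alpha'=(\Delta+\log2)/\log(1/\alpha)$.*

*(a) Suppose an estimator fails with probability at most $\alpha$ on $n_i$ i.i.d. samples from each arm $i$. Apply it to the first $n_i$ repaired pairs of each arm. Then, under any policy, $\Pr[N_T\ge n\text{ and failure}]\le\alpha'$.*

*(b) Suppose every estimator succeeds with probability at most $\alpha$ on $n_i+m$ i.i.d. samples from each arm $i$. Then any policy, followed by any estimator, has $\Pr[N_T\le n\text{ and success}]\le\alpha'$. The same holds within the class of polynomial-time policies and estimators, with $\alpha+1/T$ in place of $\alpha$ in the definition of $\alpha'$.*

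For example, take standard Gaussian covariates and $s$-sparse parameters, with $s/d\to0$ and $s\log d/n\to0$. On $n$ i.i.d. samples, SLOPE has squared error at most $(2+\varepsilon)\sigma^2s\log(d/s)/n$ with probability tending to one, and the constant 2 is minimax (Su and Candès 2016). By part (a) with $m=\varepsilon T$, the same bound holds for any arm pulled $n$ times by any policy.

The calibration sample can be replaced by the policy's own later observations.

**Theorem 2.** *Let Assumptions 1–3 hold, and fix $p\in(0,1]$ and $m\ge1$. From a run of any policy and its rules alone, one can construct pairs $(X'_t,Y'_t)$ for an initial segment of the pulls of each arm, omitting at most $m+pT$ pulls per arm in expectation, such that*
$$Y'_t=Y^\circ_t+\eta_t,\qquad \mathbb E\sum_t\eta_t^2\le\frac{256\,C_0^4L^2V}{p^5}\cdot\frac{T\log K}{m}.$$
*Here the pairs $(X'_t,Y^\circ_t)$ form initial segments of $K$ independent i.i.d. streams.*

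*If independent $\mathcal N(0,\varepsilon\sigma^2)$ noise is added to each $Y'_t$, the output is within relative entropy $\mathbb E\|\eta\|^2/(2\varepsilon\sigma^2)$ of initial segments of streams with noise variance $(1+\varepsilon)\sigma^2$.*

With $p=\varepsilon$ and $m=\lceil\varepsilon T\rceil$, these bounds depend on neither $T$ nor $d$.

Discrete covariates, such as genotypes, violate Assumption 2. For independent ones we obtain a weaker bound that is still free of the dimension.

**Theorem 3.** *Let Assumption 1 hold, and let $X$ have independent centered coordinates bounded by $x_{\max}$. There are versions of REPAIR and SIMULATE for which*
$$\mathrm{KL}(\mathsf P\,\|\,\mathsf Q)\le\frac{x_{\max}^2(V'\log K+2b^2)}{\sigma^2}\cdot\frac T{\sqrt m},\qquad V':=\sigma^2+(3+x_{\max}^2)b^2 .$$

We make no claim about running time in Theorems 2 and 3. The next result marks the limits of Theorem 1.

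**Proposition 1.** *Let $K=2$. For each of the following statements there are a covariate law and a policy, pulling each arm $T/2$ times in expectation, for which it holds.*

*(a) Assumptions 1 and 2 hold with $L\le\sqrt2$ and $b=\sigma$. Every map from the run and the calibration sample to $\lfloor T/3\rfloor$ pairs for arm 1 is, for some $B$, at relative entropy at least $cT/m-\log2$ from i.i.d. data. Here $c>0$ is universal and $T\ge3$.*

*(b) The covariates are Gaussian. No map from $0.9T$ i.i.d. samples per arm reproduces the run with total variation error tending to zero uniformly in $B$.*

*(c) The covariates are isotropic and sub-Gaussian. With $m=\lfloor T/100\rfloor$, no map produces $\lfloor T/3\rfloor$ pairs for arm 2 on which all offline high-probability guarantees remain valid.*

So the order $T/m$ is optimal, contiguity cannot be upgraded to convergence in total variation, and moment conditions cannot replace Assumption 2.

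### 4.3. Key Steps in the Proof of Theorem 1

Let $U_t=X'_t-X_t$ and $e_i=\tilde\beta_i-\beta_i$. The laws $\mathsf P$ and $\mathsf Q$ have the same transitions, except that the conditional mean of $Y_t$ differs by $U_t^\top e_{A_t}$. Under $\mathsf P$ the policy never sees the calibration sample, so $U_t$ is independent of $e_i$. Although $\|e_i\|^2$ is of order $d/m$, the mean square of $U_t^\top e_{A_t}$ is then $O(\log K/m)$. The chain rule gives part (a).

Under $\mathsf Q$, the simulated rewards leak information about $e_i$, and the policy may exploit it. We bound the gain in each round by the relative entropy accumulated so far. This gives a linear recursion, and part (b) follows.

## 5. Optimal Regret

In this section $X\sim\mathcal N(0,I_d)$, the constants $K,b,\sigma$ are fixed, and $T\to\infty$. The dimension and the prior on $B$ may depend on $T$ arbitrarily, subject to $\|\beta_i\|\le b$. The Bayes regret is
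$$R_T=Tr^*-\mathbb E\sum_{t\le T}X_t^\top\beta_{A_t},\qquad r^*=\mathbb E\max_iX^\top\beta_i .$$
Let $\mathcal A$ be either the class of all randomized algorithms or the class of those that run in time polynomial in $d$ and $T$.

An offline estimator outputs a subspace $S\subset\mathbb R^d$ of dimension at most $K$, such as the span of its estimates of the $\beta_i$. The signal it captures is the $K\times K$ matrix $\Gamma(S)=B^\top\Pi_SB$, where $\Pi_S$ is the orthogonal projection. A *learning curve* is a bounded map $\Lambda$ from $\mathbb R_+^K$ to positive semidefinite matrices, with $\Lambda(n)\preceq\Lambda(n')$ whenever $n\le n'$.

**Definition 1.** A learning curve $\Lambda$ is *attainable* in $\mathcal A$ if, for all $n$ and $\delta>0$, some estimator in $\mathcal A$ using at most $(n_i+\delta)T$ i.i.d. samples of each arm $i$ has
$$\Pr[\Gamma(S)\succeq\Lambda(n)-\delta I]\to1 .$$
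It is *unbeatable* in $\mathcal A$ if, for all $n$ and $\delta>0$, every estimator in $\mathcal A$ using at most $(n_i-\delta)_+T$ such samples has
$$\Pr[\Gamma(S)\preceq\Lambda(n)+\delta I]\to1 .$$

Both properties concern only offline regression. For a covariance matrix $\Sigma$ and a probability vector $p$, define
$$G(\Sigma,p)=\sup\{\mathbb E\,\xi_A:\ \xi\sim\mathcal N(0,\Sigma),\ A\sim p\},\qquad \mathcal V(\Lambda)=\sup_{n(\cdot)}\int_0^1G\big(\Lambda(n(u)),\dot n(u)\big)\,du .$$
The first supremum is over couplings of $\xi$ and $A$. The second is over Lipschitz paths with $n(0)=0$ whose derivative is a probability vector almost everywhere.

**Theorem 4.**

*(a) If $\Lambda$ is attainable in $\mathcal A$, then for every $\varepsilon>0$ some policy in $\mathcal A$ has $R_T\le T(r^*-\mathcal V(\Lambda)+\varepsilon)$ for all large $T$. Outside a fraction $\varepsilon$ of forced rounds, it plays $\arg\max_i\{X_t^\top\hat\beta_i+c_i\}$ with a small random perturbation. It updates $\hat\beta_i$ and $c_i$ a bounded number of times.*

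*(b) If $\Lambda$ is unbeatable in $\mathcal A$, then every policy in $\mathcal A$ has $R_T\ge T(r^*-\mathcal V(\Lambda)-o(1))$.*

When one curve has both properties, the optimal regret in $\mathcal A$ is $T(r^*-\mathcal V(\Lambda))$ up to $o(T)$. This identifies the leading constant when $T$ is comparable to the offline sample complexity, as in the data-poor regime $T\asymp s\log(d/s)$. In particular, a polynomial-time policy cannot get around a computational barrier of offline regression by choosing whom to treat.

## 6. Case Study: Two Sparse Treatments

Let $K=2$, and draw $\beta_1,\beta_2$ independently from a prior on unit vectors that can be sampled in $\mathcal A$. Suppose there are constants $0<\theta_-\le\theta_+\le1/6$ such that, for a single arm:

- some estimator in $\mathcal A$ achieves $\|\hat\beta-\beta\|\to0$ in probability from $\theta_+T$ i.i.d. samples;
- every unit vector $v$ computed in $\mathcal A$ from $\theta_-T$ i.i.d. samples has $v^\top\beta\to0$ in probability.

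Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $z=0.2958\ldots$ solve $z\Phi(z)+\varphi(z)=1/\sqrt\pi$, and put $c_*=z+1/\sqrt\pi\approx0.860$.

**Corollary 2.** *Every policy in $\mathcal A$ has $R_T\ge(c_*\theta_--o(1))T$. For each $\varepsilon>0$, some policy in $\mathcal A$ has $R_T\le(c_*\theta_++\varepsilon)T$ for large $T$. Every policy in $\mathcal A$ with $p_t=(\frac12,\frac12)$ in all but $o(T)$ rounds has $R_T\ge(2\theta_-/\sqrt\pi-o(1))T$.*

The optimal plan gives treatment 1 to everyone until $\beta_1$ is learned. It then gives treatment 2 to the patients with $X^\top\beta_1<z$ until $\beta_2$ is learned. After that it is greedy.

For a concrete case, let $\beta$ have $s\le d^{1/2-\gamma}$ entries equal to $1/\sqrt s$ at uniformly random positions, where $\gamma>0$ is fixed. Put
$$n^*=\frac{2s\log(d/s)}{\log(1+\sigma^{-2})}.$$
Reeves et al. (2019) prove the following for each $\varepsilon>0$ and all sufficiently small $\sigma$. The minimum mean squared error tends to 0 with more than $(1+\varepsilon)n^*$ samples, and to 1 with fewer than $(1-\varepsilon)n^*$. In the second case the posterior mean tends to zero in norm. Since $\beta\ge0$, this gives $\mathbb E|v^\top\beta|\le\mathbb E\|\mathbb E[\beta\mid\text{data}]\|\to0$.

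Hence, for $T=Cn^*$ with fixed $C\ge7$, the optimal regret is $c_*n^*$ up to a factor $1\pm\varepsilon$. With fair tie-breaking, symmetry of $X$ gives $p_t=(\frac12,\frac12)$ for greedy play, for Thompson sampling, and for the LASSO Bandit outside its forced rounds. With $o(T)$ forced rounds, these policies lose at least a factor $2/(c_*\sqrt\pi)\approx1.31$, up to $O(\varepsilon)$, whichever estimator they use.

## 7. Conclusions and Future Work

For concentrated covariates, adaptive assignment matters to a high-dimensional regression only through the number of samples each arm receives. This holds for information and for computation, and it reduces the leading term of the regret to an offline question.

Several problems remain. Our maps need the covariate law, and we do not know how many unlabeled samples could replace it. We do not know whether the rate $T/\sqrt m$ is necessary for discrete covariates. Theorem 4 does not resolve terms of order $o(T)$, such as the logarithmic regret incurred long after learning. Finally, Proposition 1(c) shows that selection matters when the population is a mixture of well-separated groups. There one may hope for an equivalence with stratified sampling.

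## Appendix. Proofs

We use the following consequence of data processing. For any event $E$,
$$\mathsf P(E)\log\frac1{\mathsf Q(E)}\le\mathrm{KL}(\mathsf P\|\mathsf Q)+\log2. \tag{1}$$

### A. The Equivalence

#### A.1. Proof of Lemma 1

*Marginals.* A point of uniformly random rank in an i.i.d. sample has the sampling law. So, given $A$ and the earlier pairs, $Z_j$ has law $\nu_j$ and $Z_j'$ has law $\gamma:=\mathcal N(0,1)$. Since $\nu_j$ depends only on $(A,Z_{<j})$, both claims about marginals follow.

*Cost.* Let $q_j$ be the quantile function of $\nu_j$. We can write $Z_j=q_j(W)$ and $Z'_j=\Phi^{-1}(W')$, where $W$ and $W'$ have the same random rank in two independent uniform samples. Then
$$Z_j-Z_j'=\big[q_j(W)-\Phi^{-1}(W)\big]+D_j,\qquad D_j=\Phi^{-1}(W)-\Phi^{-1}(W').$$

The variable $W$ is uniform. Talagrand's (1996) inequality states that $\int_0^1(q_j-\Phi^{-1})^2\le2\,\mathrm{KL}(\nu_j\|\gamma)$. By the chain rule, $\sum_j\mathbb E\,\mathrm{KL}(\nu_j\|\gamma)=I(Z;A)\le\log K$. So the bracketed terms have total second moment at most $2\log K$.

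Let $\hat\Phi$ and $\hat\Phi'$ be the empirical distribution functions of two independent Gaussian samples of size $M$. Using $\Phi(x)(1-\Phi(x))\le\frac12e^{-x^2/2}$,
$$\mathbb E|D_j|=\mathbb E\int|\hat\Phi-\hat\Phi'|\le\int\sqrt{2\Phi(1-\Phi)/M}\le2\sqrt{\pi/M}.$$
Also $\mathbb ED_j^4\le48$, since $D_j$ is a difference of two standard normals. Hölder's inequality gives
$$\mathbb ED_j^2\le(\mathbb E|D_j|)^{2/3}(\mathbb ED_j^4)^{1/3}\le(192\pi/M)^{1/3}\le0.22/k.$$
By Minkowski's inequality and $K\ge2$, we get $(\mathbb E\|Z-Z'\|^2)^{1/2}\le\sqrt{2\log K}+\sqrt{0.22}\le2\sqrt{\log K}$.

*Sampling.* Given $A$, the joint law factors in two ways:
$$\prod_j\nu_j(dz_j)\Pr[dz'_j\mid A,z_{\le j}]=\prod_j\gamma(dz'_j)\Pr[dz_j\mid A,z_{<j},z'_j].$$
So each conditional law can be sampled one coordinate at a time. Add $M-1$ fresh points to the known coordinate, find its rank, and return the point of that rank in a fresh sample of size $M$ from the other law. Ties have probability zero.

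To draw from $\nu_j$, complete $Z_{<j}$ with fresh Gaussians, call the rule, and accept the $j$th coordinate if the answer is $A$. With $w_i=\Pr[A=i\mid Z_{<j}]$, the expected number of calls is $\mathbb E[1/w_A]=\mathbb E\sum_i\mathbb 1\{w_i>0\}\le K$. At most $kM$ draws are needed. □

#### A.2. Proof of Theorem 1

For a unit vector $v$, the variable $v^\top X$ is an $L$-Lipschitz function of $Z$ with second moment 1. The Gaussian Poincaré inequality gives $\mathrm{Var}((v^\top X)^2)\le4L^2$, so $\mathbb E(v^\top X)^4\le1+4L^2$. By Cauchy–Schwarz, a stream pair satisfies
$$\mathbb E[(v^\top X)^2Y^2]\le V\|v\|^2\quad\text{for all }v. \tag{2}$$
Thus $e_i=\tilde\beta_i-\beta_i$ has mean zero and covariance at most $(V/m)I$.

*Part (a).* Under both laws, the record can be generated in the following order. First draw the calibration sample and the seed. Then, in round $t$, draw $(A_t,X_t,X'_t)$ from the rank coupling of $\pi_t$, draw $Y_t$, and set $Y'_t=Y_t+U_t^\top\tilde\beta_{A_t}$.

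For $\mathsf P$, this is valid because $X'_t$ does not affect the run. For $\mathsf Q$, it is valid because the next pair of a stream is independent of the past and of $A_t$, and step 3 does not use $Y'_t$.

The only difference is in the conditional law of $Y_t$. It is Gaussian with variance $\sigma^2$ in both cases. Its mean is $X_t^\top\beta_{A_t}$ under $\mathsf P$, while under $\mathsf Q$ it is
$$X_t'^\top\beta_{A_t}-U_t^\top\tilde\beta_{A_t}=X_t^\top\beta_{A_t}-U_t^\top e_{A_t}.$$

Define $M_{t,i}=\mathbb E[U_tU_t^\top\mathbb 1\{A_t=i\}\mid H_{t-1}]$, which is the same function of $H_{t-1}$ under both laws. Lemma 1 gives $\sum_i\operatorname{tr}M_{t,i}\le\rho:=4L^2\log K$. Put $g_t=\sum_ie_i^\top M_{t,i}e_i$. Under $\mathsf P$, the $e_i$ are independent of $H_{t-1}$. The chain rule therefore gives
$$\mathrm{KL}(\mathsf P\|\mathsf Q)=\frac1{2\sigma^2}\sum_t\mathbb E_{\mathsf P}\,g_t\le\frac{T\rho V}{2\sigma^2m}=\Delta .$$

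*Part (b).* By (a) and (1), $\mathsf Q(E_T)\to0$ implies $\mathsf P(E_T)\to0$.

For the converse, let $\mathcal G_i$ be the event that the calibration responses of arm $i$ have mean square at most $C_1:=2(\sigma^2+b^2)$. Markov's inequality gives $\Pr[\mathcal G_i]\ge\frac12$. Chebyshev's inequality shows that $\mathcal G=\bigcap_i\mathcal G_i$ has probability tending to one. This probability is the same under both laws.

We claim that, for some $c>0$ depending only on $L,b,\sigma$,
$$\mathbb E\big[\exp(cm(v^\top e_i)^2)\mid\mathcal G\big]\le2\quad\text{for all unit }v. \tag{3}$$
The variables $v^\top X$ and $Y$ are sub-Gaussian. So Bernstein's inequality gives $\Pr[|v^\top e_i|>r]\le2e^{-c_1m\min(r,r^2)}$. On $\mathcal G_i$, Cauchy–Schwarz gives
$$|v^\top e_i|\le b+\Big(\frac{C_1}m\sum(v^\top X)^2\Big)^{1/2}.$$
Bernstein's inequality for this last sum gives $\Pr[|v^\top e_i|>r,\ \mathcal G_i]\le e^{-c_2mr^2}$ for all $r$ above a constant. Together these bounds give a tail $2e^{-c_3mr^2}$ on $\mathcal G_i$ for every $r$. The arms' calibration samples are independent, so (3) follows.

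Let $\mathsf P'$ and $\mathsf Q'$ be the laws conditioned on $\mathcal G$. Diagonalizing the $M_{t,i}$ writes $g_t/\rho$ as a combination of terms $(v^\top e_i)^2$, with nonnegative weights of sum at most one. The weights and directions depend only on $H_{t-1}$. By independence, Jensen's inequality and (3), we have $\mathbb E_{\mathsf P'}e^{cmg_t/\rho}\le2$.

Let $\kappa_t$ be the relative entropy of $\mathsf Q'$ with respect to $\mathsf P'$ on the record up to round $t$, so that $\kappa_0=0$. The chain rule and the Donsker–Varadhan inequality give
$$\kappa_t-\kappa_{t-1}=\frac{\mathbb E_{\mathsf Q'}g_t}{2\sigma^2}\le\frac{\rho}{2c\sigma^2m}(\kappa_{t-1}+\log2).$$
Hence $\kappa_T\le\exp(\rho/(2c\sigma^2\varepsilon))$. Now apply (1) with the roles of the two laws reversed.

*Part (c).* Apply Lemma 1 conditionally on each history. □

#### A.3. Proof of Corollary 1

Adjoining $B$ drawn from a prior, or an estimator's random seed, preserves the bound $\Delta$.

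In (a), the event has $\mathsf Q$-probability at most $\alpha$, because on $\{N_T\ge n\}$ the estimator receives the first $n_i$ pairs of each stream.

In (b), run SIMULATE and then the given estimator, giving up if more than $n_i$ pairs of some stream $i$ are needed. This is an offline estimator using $n_i+m$ samples per arm. So the event again has $\mathsf Q$-probability at most $\alpha$. For polynomial time, also stop SIMULATE after $T$ times the bound on its expected running time, which costs probability at most $1/T$.

In each case, apply (1). □

#### A.4. Proof of Theorem 2

Draw $X'_t$ as in REPAIR, and put $Y_t^\circ=X_t'^\top\beta_{A_t}+\sigma\epsilon_t$. Given the past and $A_t=i$, the pair $(X'_t,Y_t^\circ)$ has the law of a pair from stream $i$. The joint process has the law of SIMULATE run with the true $\beta_i$ in place of $\tilde\beta_i$. So these pairs can be realized as initial segments of independent streams.

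Call round $t$ *informative* if $p_{t,A_t}\ge p$. Let $\Sigma_{t,i}=\mathbb E[X_tX_t^\top\mid H_{t-1},A_t=i]$, which is determined by the rule. If $p_{t,i}\ge p$, then Assumption 3 gives
$$\Pr\big[|v^\top X_t|\le p/(2C_0)\mid H_{t-1},A_t=i\big]\le\tfrac12$$
for every unit $v$. Hence $\Sigma_{t,i}\succeq p^2I/(8C_0^2)$.

In an informative round, set $\psi_t=\Sigma_{t,A_t}^{-1}X_tY_t$. Given the past and $A_t=i$, it has mean $\beta_i$. By (2), the conditional second moment of $v^\top\psi_t$ is at most
$$\frac Vp\,\|\Sigma_{t,i}^{-1}v\|^2\le\frac{64C_0^4V}{p^5}\|v\|^2. \tag{4}$$

Keep round $t$ if at least $m$ informative pulls of arm $A_t$ come after it. Let $\bar\psi_t$ be the average of $\psi$ over the first $m$ of them, and set $Y'_t=Y_t+U_t^\top\bar\psi_t$. The kept rounds form an initial segment for each arm. At most $m$ informative pulls of an arm are omitted, and the expected number of its other pulls is at most $pT$.

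For a kept round, $\eta_t=U_t^\top(\bar\psi_t-\beta_{A_t})$. Set $\eta_t=0$ otherwise. Let $\chi_{t,u}$ indicate that $u$ is among the first $m$ informative pulls of $A_t$ after $t$. In either case,
$$|\eta_t|\le\Big|\frac1m\sum_{u>t}\chi_{t,u}\,U_t^\top(\psi_u-\beta_{A_t})\Big| .$$
Both $\chi_{t,u}$ and $U_t$ are determined by $A_u$ and the variables of earlier rounds. So the summands are martingale differences, and $\sum_u\chi_{t,u}\le m$. By (4),
$$\mathbb E\eta_t^2\le\frac{64C_0^4V}{p^5m}\,\mathbb E\|U_t\|^2 .$$
Summing over $t$ and using $\mathbb E\|U_t\|^2\le4L^2\log K$ gives the bound.

Finally, condition on everything except the added noise. The noisy versions of $Y'$ and $Y^\circ$ are then Gaussian vectors at relative entropy $\|\eta\|^2/(2\varepsilon\sigma^2)$. Joint convexity of relative entropy removes the conditioning. □

#### A.5. Proof of Theorem 3

Replace the rank coupling by the following one. Given $A$ and the earlier coordinates, couple the conditional law of $X_j$ maximally with its unconditional law, which is the law of $X_j'$. Let $\delta_j$ be the total variation distance between these two laws. As before, $X'\sim\mathcal P_X$ is independent of $A$. Pinsker's inequality and the chain rule give $\sum_j\mathbb E\delta_j^2\le\frac12\log K$.

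Let $U=X'-X$, and let $a_j$ be the conditional mean of $U_j$ given $A$ and the earlier coordinates. Then $|a_j|\le2x_{\max}\delta_j$, and the conditional second moment of $U_j$ is at most $4x_{\max}^2\delta_j$.

Put $\lambda=m^{-1/2}$. Define $\tilde U_j=U_j$ if $\delta_j>\lambda$, and $\tilde U_j=a_j$ otherwise. The coordinates of $U-\tilde U$ are martingale differences, so
$$\mathbb E\|\tilde U\|^2\le\frac{4x_{\max}^2}\lambda\sum_j\mathbb E\delta_j^2\le\frac{2x_{\max}^2\log K}{\lambda},\qquad \mathbb E\big((U-\tilde U)^\top\beta_A\big)^2\le4x_{\max}^2\lambda b^2 .$$

Use the correction $\tilde U_t^\top\tilde\beta_{A_t}$ in both algorithms. The conditional means of $Y_t$ now differ by $\tilde U_t^\top e_{A_t}-(U_t-\tilde U_t)^\top\beta_{A_t}$. Since $\mathbb E(v^\top X)^4\le3+x_{\max}^2$ for unit $v$, inequality (2) holds with $V'$.

Under $\mathsf P$, the $e_i$ are centered and independent of $(A_t,U_t,\tilde U_t)$. So the difference has mean square at most $x_{\max}^2(2V'\log K+4b^2)/\sqrt m$. Conclude by the chain rule, as in §A.2. □

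#### A.6. Proof of Proposition 1

(a) Take $d=1$ and $F(z)=a\max(z,z/T)$, with $a\in[1,\sqrt2]$ chosen so that $\mathbb EX^2=1$. Play arm 1 exactly when $X<0$. Fix $\beta_2=0$, and compare $\beta_1=0$ with $\beta_1=\sigma/\sqrt m$.

The two input laws have relative entropy at most $\frac12+\frac1{2T}\le1$. By Pinsker's inequality, every test errs with probability at least $1/7$ under one of them. On $\lfloor T/3\rfloor$ true i.i.d. pairs, each error probability of the likelihood ratio test is at most the Hellinger affinity, which is $(\mathbb Ee^{-X^2/(8m)})^{\lfloor T/3\rfloor}\le e^{-c'T/m}$. Apply (1) to the event that this test errs on the output.

(b) Take $X\sim\mathcal N(0,1)$, and play arm 1 exactly when $|X|$ exceeds its median. Then $J:=\mathbb E[X^2\mathbb 1\{A=1\}]>0.92$. Compare $\beta_1=0$ with $\beta_1=\sigma/\sqrt T$. The total variation distance between the two laws of the run tends to $2\Phi(\sqrt J/2)-1$. For the i.i.d. inputs it tends to the smaller value $2\Phi(\sqrt{0.9}/2)-1$. No map can increase this distance.

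(c) Let $X$ be $0$ or $\mathcal N(0,2I_d)$ with equal probability, where $d=\lfloor T/10\rfloor$. Take $\sigma=1/4$, and let $\beta_2$ be uniform on the unit sphere. Play arm 2 exactly when $X=0$.

The input depends on $\beta_2$ only through its projection on at most $m$ directions. The remaining component is conditionally symmetric, and its norm exceeds $0.9$ with probability tending to one. So every estimate has error above $1/2$ with probability at least $\frac12-o(1)$. In contrast, $\lfloor T/3\rfloor$ i.i.d. pairs contain about $T/6$ nonzero covariates, and least squares on them has squared error $(\frac34+o(1))\sigma^2$ in probability. □

### B. Bounding the Regret

In this section, $C$ denotes constants that depend only on $K$, $b$ and the bound on $\Lambda$.

**Lemma 2.** *For $\Sigma$ in a bounded set:*

*(i) $G$ is nonnegative, bounded, concave in $p$, and nondecreasing in $\Sigma$.*

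*(ii) $G(\Sigma+\delta I,p)\le G(\Sigma,p)+C\sqrt\delta$, and $|G(\Sigma,p)-G(\Sigma,p')|\le C\|p-p'\|_1^{1/2}$.*

*(iii) If $\Sigma\succ0$, a rule $A=\arg\max_i(\xi_i+c_i)$ attains $G$ at its own law. Every $p$ is the law of such a rule, for some $c\in[-\infty,\infty)^K$.*

*Proof.* For (i), respectively: take $A$ independent of $\xi$; use $\xi_A\le\|\xi\|$; mix couplings; add independent Gaussian noise to $\xi$.

For the first bound in (ii), write the Gaussian vector as $\xi+\sqrt\delta\zeta$ and use $\zeta_A\le\|\zeta\|$. For the second, change $A$ on an event of probability $\|p-p'\|_1/2$ and apply Cauchy–Schwarz.

For (iii), such a rule maximizes $\xi_A+c_A$ pointwise, and $\mathbb Ec_A$ depends only on the law of $A$. Given $p$, set $c_i=-\infty$ off its support. On the support, minimize the convex function $\mathbb E\max_i(\xi_i+c_i)-p^\top c$. It is invariant under common shifts and is at least $\max_ic_i-p^\top c$, so a minimizer exists. Its gradient is the law of $A$ minus $p$. □

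#### B.1. Proof of Theorem 4(a)

Fix a path $n(\cdot)$ and $\delta=1/\ell$, where $\ell$ is an integer. Let $n^j=n(j\delta)$ and $p^j=(n^{j+1}-n^j)/\delta$, and put $m=\lceil\delta^2T\rceil$. The policy first pulls each arm $\lceil3\delta T\rceil$ times. For $j=0,\dots,\ell-1$ it then does the following, stopping at time $T$.

1. Pull each arm $m$ times. Use these pairs as the calibration sample to repair all earlier rounds.
2. Run the estimator of Definition 1 for $(n^{j+1},\delta)$ on the repaired data, obtaining $S$.
3. Pull each arm $m$ more times, compute a new $\tilde B$ from these pairs, and set $\hat B=\Pi_S\tilde B$.
4. For $\lfloor\delta T\rfloor$ rounds, play $\arg\max_i\{X_t^\top\hat\beta_i+\sqrt\delta\zeta_{t,i}+c_i\}$, where the $\zeta_{t,i}$ are independent standard normals. Choose $c$ so that each arm's probability is within $\delta/2$ of $p_i^j$.

Suitable offsets exist by Lemma 2(iii). When all $\|\hat\beta_i\|\le b+1$, continuity and compactness allow them to be read from a finite table indexed by an approximation of $\hat B^\top\hat B$. We stop REPAIR after $T$ times the bound on its expected running time. If any step cannot be carried out, the policy plays arbitrarily. So the policy is in $\mathcal A$.

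We show by induction on $j$ that every stage succeeds with probability tending to one. Before stage $j$, arm $i$ has been pulled at least $(n_i^j+5\delta/2-o(1))T$ times. This exceeds the $(n_i^{j+1}+\delta)T$ samples required.

The calibration sample in step 1 is fresh, so Corollary 1(a) applies with $\Delta=O(\delta^{-2})$. Hence $\Gamma(S)\succeq\Lambda(n^{j+1})-\delta I$ with probability tending to one. The sample in step 3 is also fresh, so $\mathbb E\|\hat B-\Pi_SB\|_F^2\le K^2V/m\to0$.

The rule in step 4 depends on $X_t$ only through $\Pi_SX_t$. Its expected reward, given $B$ and the history, is therefore that of the parameter $\Pi_SB$. By Lemma 2, this is at least
$$G(\hat B^\top\hat B+\delta I,p^j)-C\sqrt\delta-o(1)\ \ge\ G(\Lambda(n^{j+1}),p^j)-C\sqrt\delta-o(1).$$
By monotonicity and concavity,
$$\delta\,G(\Lambda(n^{j+1}),p^j)\ge\int_{j\delta}^{(j+1)\delta}G(\Lambda(n(u)),\dot n(u))\,du.$$

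Forced pulls have mean reward zero, and they displace at most $5K\delta T+O(1)$ rounds. Failures contribute $o(T)$. So the expected reward is at least $T(\int_0^1G\,du-C\sqrt\delta-o(1))$. Choose the path nearly optimal and $\delta$ small. □

#### B.2. Proof of Theorem 4(b)

*From rules to subspaces.* Let $w_{t,i}=\mathbb E[X_t\mathbb 1\{A_t=i\}\mid H_{t-1}]$. Estimate these vectors by averages $\hat w_{t,i}$ over $dT$ calls at fresh covariates. Then $\mathbb E\sum_i\|\hat w_{t,i}-w_{t,i}\|^2\le1/T$. Let $S_t$ be the span of the $\hat w_{t,i}$.

Given $B$, $H_{t-1}$ and $S_t$, the vector $\xi=B^\top\Pi_{S_t}X_t$ has law $\mathcal N(0,\Gamma(S_t))$. So the conditional expected reward is
$$\sum_iw_{t,i}^\top\beta_i=\mathbb E\,\xi_{A_t}+\sum_i(w_{t,i}-\hat w_{t,i})^\top(I-\Pi_{S_t})\beta_i\le G(\Gamma(S_t),p_t)+b\sum_i\|w_{t,i}-\hat w_{t,i}\|. \tag{5}$$

*From the bandit to an offline estimator.* Fix $\delta>0$, and let $\tau$ be uniform on $[T]$. For each $n\in(\delta\mathbb Z)^K\cap[0,1+\delta]^K$, define an offline estimator as follows. It runs SIMULATE for $\tau-1$ rounds with $m=\lfloor\delta T\rfloor$ and returns $S_\tau$. It gives up if some stream $i$ needs more than $n_iT$ pairs.

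With the same time limit as in §A.3, this estimator is in $\mathcal A$. It uses at most $(n_i+\delta)T$ samples of arm $i$. Since $\Lambda$ is unbeatable, the event
$$\{N_{\tau-1}\le nT\ \text{ and }\ \Gamma(S_\tau)\not\preceq\Lambda(n+2\delta\mathbf 1)+\delta I\}$$
has $\mathsf Q$-probability tending to zero. By Theorem 1(a) and (1), so does its $\mathsf P$-probability. A union bound over the finite grid gives, for the real run,
$$\Pr\big[\Gamma(S_\tau)\preceq\Lambda(N_{\tau-1}/T+3\delta\mathbf 1)+\delta I\big]\to1. \tag{6}$$

*From counts to a path.* Let $\bar n(\cdot)$ be the random path with $\bar n(0)=0$ and derivative $p_t$ on $((t-1)/T,t/T)$. Doob's inequality gives $\max_t\|N_t/T-\bar n(t/T)\|\to0$ in probability. By (5), (6) and Lemma 2,
$$\frac1T\,\mathbb E\sum_tX_t^\top\beta_{A_t}\le\mathbb E\int_0^1G\big(\Lambda(\bar n(u)+4\delta\mathbf 1),\dot{\bar n}(u)\big)\,du+C\sqrt\delta+o(1). \tag{7}$$
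Consider the path that spends time $4\delta$ on each arm and then follows the increments of $\bar n$ until time 1. It shows that the integral in (7) is at most $\mathcal V(\Lambda)+C\delta$. Let $T\to\infty$ and then $\delta\to0$. □

#### B.3. Proof of Corollary 2

*The learning curves.* An independent draw from the prior is an estimator in $\mathcal A$. So $\beta_1^\top\beta_2\to0$ in probability, and $r^*\to r:=1/\sqrt\pi$.

Let $\Lambda_\theta(n)=\operatorname{diag}(\mathbb 1\{n_i\ge\theta\})$. The span of the estimates of the arms with $n_i\ge\theta_+$ shows that $\Lambda_{\theta_+}$ is attainable.

If $n_i<\theta_-$, then $\|\Pi_S\beta_i\|\to0$ in probability for every estimator. Indeed, a single-arm estimator can generate the other arm's data itself and output a random vector from an orthonormal basis of $S$. Since also $\Gamma(S)\preceq B^\top B\to I$, the curve $\Lambda_{\theta_-}$ is unbeatable.

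*The control problem.* We show that $r-\mathcal V(\Lambda_\theta)=(r+z)\theta$ for $\theta\le1/6$. The cost rate $r-G$ is always nonnegative. It equals $r$ until some arm, say arm 1, reaches $\theta$. If $n_2=a$ at that time, the cost so far is $r(\theta+a)$.

While only arm 1 is learned, $G=\varphi(\Phi^{-1}(p_2))$. For a standard normal $\xi$,
$$G\le\mathbb E\max(\xi,z)-zp_2=r-zp_2,$$
with equality at $p_2=\Phi(z)$. If arm 2 also reaches $\theta$, the total cost is therefore at least $r(\theta+a)+z(\theta-a)\ge(r+z)\theta$, because $z<r$. If it does not, the total cost is at least $r-\varphi(0)>0.165>(r+z)/6$.

The plan described in §6 learns both arms by time $\theta+\theta/\Phi(z)<1$ and costs exactly $(r+z)\theta$. Theorem 4 now gives the first two claims.

*Even sampling.* In this case $\bar n(u)=(u/2,u/2)+o(1)$. So the integrand in (7), with $\Lambda=\Lambda_{\theta_-}$, vanishes for $u<2\theta_--8\delta-o(1)$ and is at most $r$ afterwards. Letting $\delta\to0$ gives the third claim. □
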